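# Weighted estimation of potential outcome distributions under a budget on negative weight: exact rates, overlap thresholds, and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators of the distribution function of a potential outcome that reweight the treated units without looking at the outcomes, and ask how their accuracy depends on the total negative weight $\nu$ they may use. The covariate has a density on $[0,1]^l$ bounded away from zero and infinity. The propensity score is $s$-Hölder, with $s<l/2$, and takes values in $[\delta,1-\delta]$. The outcome distribution need not be smooth in the covariate.

The minimax Kolmogorov risk is found up to constants for every $\nu\ge0$, in two cases. If the covariate density is sufficiently smooth, put $m=(1-\delta)/(\nu+\delta)$. If it is only $s$-Hölder, put $m=(1-\delta)/\nu$. For finite non-integer $m$ the rate is $n^{-(k+1)s/(2s+kl)}$, with $k=\lceil m\rceil$. The remaining values of $m$ are also settled, and intermediate exponents appear at the integers when $s>2$. Thus the overlap constant enters the exponent of the rate. The threshold budget for matching the best unrestricted estimator is $1-2\delta$ in the first case and $1-\delta$ in the second. The same rates hold for the weighted Wilcoxon statistic and, with bounded outcomes, for the weighted estimator of the Average Treatment Effect.

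**Keywords.** Potential outcomes, propensity score, overlap, negative weights, minimax rates, Wilcoxon statistic.

## 1. Introduction

Under selection on observables, the distribution of a potential outcome is usually estimated by reweighting the units that received the corresponding treatment. Hirano, Imbens and Ridder (2003) and Firpo (2007) use inverse estimated propensity scores for means and quantiles. Conti and De Giovanni (2019) apply normalized weights of this kind to the whole distribution function (d.f.). They give a functional limit theorem at rate $\sqrt n$ for a propensity score with $s\ge7l$ derivatives, $l$ being the number of covariates, and derive confidence bands and a Wilcoxon type test from it.

Their weights have two valuable properties. They do not depend on the outcomes, so they can be fixed at the design stage (Rubin, 2008). They are also nonnegative, so the estimator is a proper d.f. and does not extrapolate; see Robins et al. (2007) and Chattopadhyay and Zubizarreta (2023). Arbour et al. (2025) propose to limit negative weights instead of forbidding them.

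The limits of unrestricted estimation are well understood. For the mean of a potential outcome with an $s$-smooth propensity score and a $\beta$-smooth regression, Robins et al. (2009) show that the rate cannot be faster than $n^{-2(s+\beta)/(2(s+\beta)+l)}$ when $s+\beta<l/2$. Higher order estimators attain this rate under conditions on the covariate density (Robins et al., 2017), and attain the rate $n^{-1/2}$ when $s+\beta>l/2$ (see also Liu et al., 2017). These estimators place no constraint on signs. The lower bounds for weighting that we know of concern particular procedures, such as logistic weighting in high dimension (Su et al., 2023) or reweighted support vector machines (Chen and Feng, 2026).

The present paper determines how far any outcome-free weighting can go with a given amount $\nu$ of negative weight. As in Conti and De Giovanni (2019), smoothness is imposed on the propensity score and not on the outcome regression. For $s\ge l/2$, nonnegative weights give the rate $n^{-1/2}$. For $s<l/2$, and in two regimes of smoothness of the covariate density, we obtain the exact rate for all $\nu$ and $\delta$ (Theorem 1). Three features of the answer appear to be new.

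* The exponent is a step function of a single number $m$, which combines the budget and the overlap constant. Under strict overlap, $\delta$ ordinarily affects only constants.
* The unrestricted rate requires a negative mass that does not vanish. The threshold is $1-2\delta$ or $1-\delta$, according to the regime.
* A sufficiently smooth covariate density is worth exactly $\delta$ units of negative weight.

The threshold $l/2$ and the unrestricted rate are those of Robins et al. (2009) with $\beta=0$, and are not claimed as new. Our upper bounds adapt their idea of correcting a pilot estimator on a scale finer than the spacing of the data. The estimators use the constants of the model and are meant to establish rates, not for routine use.

Section 2 sets out the model and Section 3 gives the rates. Section 4 treats the Average Treatment Effect and the Wilcoxon type statistic, and Section 5 gives a lower bound for smooth outcome regressions. Proofs are collected in the Appendix.

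## 2. The problem

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=TY_{(1)}+(1-T)Y_{(0)}$. Let $F_j$ and $F_j(\cdot|x)$ be the marginal and conditional d.f.s of $Y_{(j)}$. Put $p(x)=P(T=1|X=x)$ and $q=1-p$.

Distances between covariate values are in the maximum norm. The Hölder ball $C^s(L)$ consists of the functions on $[0,1]^l$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $s>0$, $L\ge2$ and $0<\delta<1/2$, and assume the following.

* (i) $(Y_{(1)},Y_{(0)})$ is independent of $T$ given $X$, and the d.f.s $F_j(\cdot|x)$ are continuous.
* (ii) $X$ has a density $g$ on $[0,1]^l$, with $1/L\le g\le L$.
* (iii) $p\in C^s(L)$ and $\delta\le p\le1-\delta$.

When $s<l/2$, one of two conditions on the unknown density is added.

* D1 (smooth design). $g\in C^\gamma(L)$ for a fixed $\gamma\ge 2sl/(l-2s)$.
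* D2 (rough design). $g\in C^\gamma(L)$ with $\gamma=s$.

A *weighting with budget* $\nu\ge0$ is a vector $w$, depending only on $(X_i,T_i)_{i\le n}$, such that
$$
w_i=0\ \text{ if }T_i=0,\qquad \sum_i w_i=1,\qquad \sum_i w_i^-\le\nu . \tag{1}
$$
Here $a^-=\max(-a,0)$ and $a^+=\max(a,0)$. The corresponding estimator is
$$
\widehat F_{1,n}(y)=\sum_i w_i I_{(Y_i\le y)} .
$$
It has total variation at most $1+2\nu$, and it is a proper d.f. when $\nu=0$. If no unit is treated we put $w=0$; this event has exponentially small probability. Randomized weights may be allowed, because averaging over the randomization preserves (1) and does not increase the risk.

The quantity of interest is
$$
R_n(\nu)=\inf_w\ \sup_P\ \Big(E\sup_y|\widehat F_{1,n}(y)-F_1(y)|^2\Big)^{1/2},
$$
where $w$ ranges over the weightings with budget $\nu$ and $P$ over the model. All statements hold for $F_0$ by symmetry.

The Hájek type estimator of Conti and De Giovanni (2019) has budget zero, for any outcome-free choice of its series terms. They assume only compact support for $X$, so lower bounds under (ii) apply to their setting as well.

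Below, $c$ and $C$ are positive constants that may depend on $s,l,\gamma,\delta,L,\nu$. Inequalities are asserted for all large $n$.

## 3. Estimation of $F_1$, $F_0$

### 3.1 Basics

For $k=1,2,\dots$ define
$$
e_k=\frac{(k+1)s}{2s+kl}.
$$
If $s<l/2$, then $1/2>e_1>e_2>\cdots$ and $e_k\to s/l$. The next two results mark the ends of this scale.

**Proposition 1.** *Under (i)–(iii), $R_n(0)\le C(n^{-1/2}+n^{-s/l})$.*

**Proposition 2.** *Assume (i)–(iii), $s<l/2$, and D1 or D2. Every estimator of $F_1(1)$, weighted or not, has worst-case root mean squared error at least $cn^{-e_1}$.*

*Proofs.* In the Appendix.

For the purpose of a $\sqrt n$ rate with a proper weighted d.f., the condition $s\ge7l$ can therefore be lowered to $s\ge l/2$ by changing the weights, and no further.

### 3.2 Exact rates

Let $s<l/2$, and put
$$
m=\frac{1-\delta}{\nu+\delta}\quad\text{under D1},\qquad\qquad m=\frac{1-\delta}{\nu}\quad\text{under D2}. \tag{2}
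$$
Thus $m=\infty$ under D2 with $\nu=0$. Define
$$
\kappa(m)=\begin{cases}
e_{\lceil m\rceil}, & m\text{ finite and not an integer},\\
(1-\vartheta_m)e_m+\vartheta_m e_{m+1}, & m\text{ an integer},\\
s/l, & m=\infty,
\end{cases}
\qquad \vartheta_m=\frac{ml\,(1-2/s)^+}{4+ml}.
$$

**Theorem 1.** *Assume (i)–(iii), $s<l/2$, and D1 or D2. For every $\nu\ge0$,*
$$
c\,n^{-\kappa(m)}\le R_n(\nu)\le C\,n^{-\kappa(m)} .
$$
*The lower bound already holds for the root mean squared error at the single point $y=1$.*

*Proof.* In the Appendix.

Taking $\nu=1$ gives $m<1$. Together with Proposition 2, this shows that $n^{-e_1}$ is the minimax rate among all estimators.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\nu^*=1-2\delta$ under D1 and $\nu^*=1-\delta$ under D2. A weighting with budget $\nu$ can attain the rate $n^{-e_1}$ if and only if either $\nu>\nu^*$, or $\nu=\nu^*$ and $s\le2$. Otherwise it loses a power of $n$.*

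*Proof.* We have $\kappa(m)=e_1$ exactly when $m<1$, or when $m=1$ and $s\le2$. ∎

For a proper weighted d.f. under D1, $m=1/\delta-1$. The exponent then changes each time $\delta$ crosses $1/3,1/4,1/5,\dots$. The table gives $\kappa$ for $l=4$, $s=1$ and $\delta=1/4$.

| Budget $\nu$ | $0$ | $1/8$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| D1 | $2/7$ | $3/10$ | $3/10$ | $1/3$ | $1/3$ |
| D2 | $1/4$ | $7/26$ | $2/7$ | $3/10$ | $1/3$ |

For densities of smoothness between those of D1 and D2, the risk lies between the two rates. We do not determine it in general.

The restriction to outcome-free weights is essential. Take an estimator with budget 1, form its running maximum, and truncate it to $[0,1]$. The result is a proper d.f. with no larger Kolmogorov error, in the spirit of Chernozhukov, Fernández-Val and Galichon (2009). Its jumps, however, depend on the outcomes.

### 3.3 Origin of the thresholds

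The following informal argument, for D1, is not used in the proofs. Suppose that $p=\delta$ is multiplied by $1+\alpha$ on a cube of side $H\ll n^{-1/l}$. Consider a treated unit that shares the cube with $a$ controls and $b$ other treated units. The likelihood of this configuration is multiplied by about
$$
1+\alpha\Big(1+b-\frac{\delta}{1-\delta}\,a\Big).
$$
The expected weight of the cube should not react to the change. Hence the weighted average of the bracket must vanish.

If only units with at most $k$ neighbours are used, this average is smallest when mass $1+\nu$ goes to units with $k$ control neighbours and mass $-\nu$ goes to units with $k$ treated neighbours. It can reach zero only if $k\ge m$. There are only about $n(nH^l)^k$ units with $k$ neighbours. Equating the resulting standard error with the bias $H^s$ gives $n^{-e_k}$.

## 4. Average Treatment Effect and Wilcoxon type statistic

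Let $\widehat F_{1,n}$ and $\widehat F_{0,n}$ come from weightings of the two groups, each with budget $\nu$. Following Conti and De Giovanni (2019), estimate $\tau=E[Y_{(1)}-Y_{(0)}]$ and $\theta_{01}=\int F_0\,dF_1$ by
$$
\widehat\tau=\int y\,d(\widehat F_{1,n}-\widehat F_{0,n}),\qquad \widehat\theta_{01}=\int\widehat F_{0,n}\,d\widehat F_{1,n}.
$$

**Proposition 3.** *Under the assumptions of Theorem 1, the infimum over such weightings of the worst-case root mean squared error of $\widehat\theta_{01}$ is of exact order $n^{-\kappa(m)}$. The same holds for $\widehat\tau$ when the outcomes are restricted to $[0,3]$.*

*Proof.* In the Appendix.

## 5. Smooth outcome regressions

The lower bound extends to outcomes that depend smoothly on the covariate.

**Proposition 4.** *Under the assumptions of Theorem 1, let $m<\infty$, $k=\lceil m\rceil$, $\beta>0$ and $s+\beta<l/2$. Restrict the model by requiring $F_1(y|\cdot)\in C^\beta(L)$ for all $y$. Then*
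$$
R_n(\nu)\ge c\,n^{-(k+1)(s+\beta)/(2(s+\beta)+kl)},
$$
*where $c$ may also depend on $\beta$.*

*Proof.* In the Appendix.

For $m>1$ and small $\beta$, this is still slower than the rate $n^{-e_1}$ available with budget 1. We do not claim a matching upper bound for $\beta>0$.

## Appendix – Technical lemmas and proofs

Integrals in $x$ and $z$ are over $[0,1]^l$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Put $H_k=n^{-e_k/s}$. For $s<l/2$,
$$
n(nH_k^l)^k=H_k^{-2s},\qquad nH_k^l=n^{-(l-2s)/(2s+kl)}\to0. \tag{3}
$$

### A.1 Scales for integer $m$

**Lemma 1.** *Let $s<l/2$ and let $m\ge1$ be an integer. Put*
$$
\epsilon=n^{-\kappa(m)},\qquad H=H_{m+1},\qquad \theta=\epsilon/H^s,\qquad h=H\theta^{1/\min(s,2)} .
$$
*Then $\theta\to0$, and*
$$
n(nh^l)^m=\epsilon^{-2},\qquad \theta\ge\max\{H^{s/3},\ H^2,\ (nH^l)^{1/4}\}.
$$

*Proof.* We have $\theta=n^{-(1-\vartheta_m)(e_m-e_{m+1})}$ with $\vartheta_m<1$, and
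$$
e_m-e_{m+1}=\frac{s(l-2s)}{(2s+ml)(2s+(m+1)l)} .
$$
This difference is at most $e_{m+1}/3$, and at most one quarter of $(l-2s)/(2s+(m+1)l)$. The first and third lower bounds on $\theta$ follow.

If $s>2$, then
$$
1-\vartheta_m=\frac{2(2s+ml)}{s(4+ml)}\le\frac4s ,
$$
and $1-\vartheta_m\le4/s$ is trivial for $s\le2$. Hence $(1-\vartheta_m)(e_m-e_{m+1})\le2e_{m+1}/s$, which is the second lower bound.

For $s\le2$ we have $h=H_m$ and $\epsilon=H_m^s$, so the identity is (3). For $s>2$ we have $h^2=\epsilon H^{2-s}$, and the identity reads
$$
(4+ml)\kappa(m)=2(m+1)+ml(1-2/s)e_{m+1}.
$$
This follows from the displayed value of $1-\vartheta_m$. ∎

### A.2 Lower bounds

For a function $\mu$ with values in $[0,1]$, we use the outcome law
$$
Y_{(1)}\,|\,X=x\ \sim\ \mu(x)\,U[0,1]+(1-\mu(x))\,U[2,3],\qquad Y_{(0)}\sim U[1,2], \tag{4}
$$
with $Y_{(0)}$ independent of the other variables. Then $F_1(1)=\int\mu g$.

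**Proof of Theorem 1, lower bound.** Fix a weighting with budget $\nu$. Let $R$ be its worst-case root mean squared error at $y=1$, over the laws in the model with outcomes (4). Let $H$ be a constant multiple of a negative power of $n$, with $\lambda=nH^l\le1$. The constants in Steps 1–4 do not depend on $H$.

*Step 1. A prior.* Take a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\phi(t-j)^2=1$. For $j\in\mathbb Z^l$ and $1\le a\le l$, consider
$$
l^{-1/2}\cos\Big(\frac{x_a}{2H}\Big)\prod_{b=1}^l\phi\Big(\frac{x_b}{H}-j_b\Big),
$$
and the same function with $\sin$ in place of $\cos$. Let $\{\phi_r\}$ be those of these functions that do not vanish identically on the cube. A bounded number of them are nonzero at any point.

The kernel $\rho(x,z)=\sum_r\phi_r(x)\phi_r(z)$ equals $l^{-1}\sum_a\cos((x_a-z_a)/2H)$ times a factor in $[0,1]$. That factor is 1 for $x=z$ and 0 for $|x-z|\ge2H$. Therefore $\rho(x,x)=1$, $\rho$ vanishes for $|x-z|\ge2H$, and
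$$
0\le\rho(x,z)\le1-c_\rho|x-z|^2/H^2\qquad\text{for }|x-z|\le2H, \tag{5}
$$
for some $0<c_\rho<1$.

Let $\xi=\sum_r\sigma_r\phi_r$, with independent uniform signs $\sigma_r$. Then $|\xi|\le C_0$, and its derivatives of order $j$ are $O(H^{-j})$. Put $\alpha=c_0H^s$, $p_*=\delta+C_*\alpha$ and $q_*=1-p_*$. Define
$$
u=p_*(1+\alpha\xi),\qquad v=q_*(1-\omega\alpha\xi),\qquad
\omega=\begin{cases}p_*/q_*&\text{under D1},\\0&\text{under D2},\end{cases}
$$
and let $p=u/(u+v)$ and $g=(u+v)/\int(u+v)$.

Note that $0\le\omega\le1$, and that $u+v=1+\alpha\zeta\xi$ with $\zeta=p_*-\omega q_*$. Under D1, $\zeta=0$ and $g=1$. For $C_*$ large and $c_0$ small, $(p,g)$ belongs to the model for every choice of signs.

Given the signs, generate treated and control points as independent Poisson processes with intensities $2nu$ and $2nv$, and order all points at random. If there are at least $n$ points, the first $n$ form a sample from $(p,g)$. Apply the weighting to them, and give weight zero to the others. If there are fewer than $n$ points, put $w=0$. Then (1) holds outside an event of probability $O(e^{-cn})$. The resulting exponentially small errors are absorbed in the remainders below.

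*Step 2. Two consequences of the risk bound.* The law of the points does not depend on $\mu$. Taking $\mu=1/2$ gives
$$
E\sum_iw_i^2\le4R^2. \tag{6}
$$
Taking $\mu=1/2+\xi/(2C_0)$, and averaging the bias over the signs, gives
$$
\Big|E\sum_iw_i\xi(X_i)-E\int\xi g\Big|\le CR+O(e^{-cn}). \tag{7}
$$
Since $E\int\xi=0$, $E\int\xi^2=1$ and $E(\int\xi)^2=\iint\rho\le CH^l$,
$$
E\int\xi g=\alpha\zeta+O(\alpha H^l+\alpha^2). \tag{8}
$$

*Step 3. Conditional means of the signs.* Let $a_j=1$ if point $j$ is treated, and $a_j=-\omega$ otherwise. Up to a term free of the signs, the log-likelihood is
$$
\sum_j\log(1+\alpha a_j\xi(X_j))-2n\alpha\zeta\int\xi .
$$
Given the points and all other signs, $\sigma_r$ has mean $\tanh\ell_r$. Here $\ell_r$ is half the difference between the log-likelihoods at $\sigma_r=1$ and $\sigma_r=-1$. If $N_r$ is the number of points in the support of $\phi_r$, Taylor's formula gives
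$$
\tanh\ell_r=\alpha\sum_ja_j\phi_r(X_j)+O\big(\alpha\lambda+\alpha^2(1+N_r)^2\big).
$$
Given the signs, the $N_r$ are polynomially many Poisson variables with bounded means. Hence $E\max_r(1+N_r)^2\le C\log^2n$.

Multiply the last display by $\sum_iw_i\phi_r(X_i)$, take expectations, and sum over $r$. As $\sum_i|w_i|\le1+2\nu$, we obtain
$$
E\sum_iw_i\xi(X_i)=\alpha E\sum_iw_iB_i+O(\alpha\lambda+\alpha^2\log^2n),\qquad B_i=\sum_ja_j\rho(X_i,X_j). \tag{9}
$$

*Step 4. Use of the budget.* Suppose first that $m=\infty$. Then $\omega=\nu=0$, so $w_i\ge0$ and $B_i\ge1$ for treated $i$, while $\zeta=p_*<1/2$. Take $\lambda$ to be a small constant. Then (7)–(9) give $R\ge c\alpha\ge cn^{-s/l}$, as required.

Now let $m<\infty$, and put $S_i=\sum_{j\ne i}\rho(X_i,X_j)$. For treated $i$,
$$
1-\omega S_i\le B_i\le1+S_i .
$$
Fix $0\le S<m$. Apply the left inequality to the positive weights and the right inequality to the negative weights. By (1),
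$$
\sum_iw_iB_i\ge1-S\{\omega+(1+\omega)\nu\}-\sum_i|w_i|(S_i-S)^+ .
$$
We have $1-\zeta=(1+\omega)q_*$. Also, $\omega/(1+\omega)$ is $p_*$ under D1 and 0 under D2. By (2),
$$
1-\zeta-S\{\omega+(1+\omega)\nu\}=(1+\omega)(1-\delta)(1-S/m)+O(\alpha).
$$
Put $\Sigma=E\sum_i\{(S_i-S)^+\}^2$. Combining (6)–(9) with the Cauchy–Schwarz inequality,
$$
CR\,(H^{-s}+\Sigma^{1/2})\ \ge\ c(1-S/m)-C\lambda-CH^s\log^2n. \tag{10}
$$

*Step 5. Choice of the scale.* Let $M_i$ be the number of other points within distance $2H$ of $X_i$, so that $S_i\le M_i$. The Mecke formula for Poisson processes gives, for each fixed $k\ge1$,
$$
E\sum_iM_i^2I_{(M_i\ge k)}\le Cn\lambda^k. \tag{11}
$$
Take $k=\lceil m\rceil$, $S=k-1$ and $H=H_k$. By (11) and (3), $\Sigma\le CH^{-2s}$. Then (10) yields $R\ge cH^s=cn^{-e_k}$. This is the assertion, unless $m$ is an integer and $s>2$.

In that case take $H,\theta,h$ from Lemma 1, so that $h=H\sqrt\theta$, and let $S=m-c_\rho\theta$. There are three possibilities.

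* If $M_i<m$, then $(S_i-S)^+=0$.
* If $M_i=m$, then $(S_i-S)^+\le c_\rho\theta$. By (5), it is zero unless all $m$ neighbours lie within distance $h$ of $X_i$.
* If $M_i>m$, then $(S_i-S)^+\le M_i$.

The Mecke formula, Lemma 1 and (3) now give
$$
\Sigma\le C\theta^2n(nh^l)^m+Cn\lambda^{m+1}\le CH^{-2s}.
$$
By Lemma 1, $\lambda+H^s\log^2n=o(\theta)$. Hence (10) gives $R\ge c\theta H^s=cn^{-\kappa(m)}$. ∎

**Proof of Proposition 4.** In Step 2 use $\mu=1/2+cH^\beta\xi$, which satisfies the added restriction for small $c$. The term $CR$ in (7) becomes $CRH^{-\beta}$, so $H^{-s}$ in (10) becomes $H^{-s-\beta}$. Take $S=k-1$, and choose $H$ so that $n\lambda^k=H^{-2(s+\beta)}$. Then $\lambda\to0$, because $s+\beta<l/2$. From (10) and (11), $R\ge cH^{s+\beta}$. ∎

**Proof of Proposition 2.** This is the mixture argument of Robins et al. (2009), adapted to our model.

Let $g=1$. Divide the cube into cells of side $H\asymp n^{-2/(2s+l)}$. Let $\xi$ be a sum, with independent uniform signs, of rescaled copies of one smooth nonzero bump with values in $[0,1]$, one inside each cell. Put $\alpha=c_0H^s$. For $j=0,1$, use (4) with
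$$
p=\tfrac12+j\alpha\xi,\qquad p\mu=\tfrac14+\tfrac18\xi .
$$
Since $\int\xi=O_P(H^{l/2})=o_P(\alpha)$,
$$
F_1(1)=\tfrac12-\tfrac12j\alpha\int\xi^2+o_P(\alpha),
$$
and $\int\xi^2$ is a positive constant.

Given the covariates, the cells are independent under both mixtures. The law of one observation is affine in $\xi$, so a cell with at most one unit has the same law under both. For a cell with $N\ge2$ units, convexity bounds the squared Hellinger distance by $CN\alpha^2$.

The squared Hellinger distance between the two mixtures is thus at most $C\alpha^2n^2H^l\le Cc_0^2$. For small $c_0$ they cannot be tested with small error. Every estimator therefore has error at least $c\alpha\asymp n^{-e_1}$ with probability bounded away from zero, under one of the two mixtures. ∎

### A.3 Tools for the upper bounds

Split off a *pilot* sample and a *main* sample, each of size $n_0=\lfloor n/4\rfloor$. From the remaining units take a fixed number $J$ of *blocks*, with independent Poisson sizes of mean $n'=n/(4J)$. The pairs $(X,T)$ in the blocks form independent Poisson processes. The available units run out with probability $O(e^{-cn})$. In that case we use equal weights on the treated units, which does not affect the bounds.

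A *field* is a jointly measurable random function $W(x)$ determined by the blocks, whose points may carry independent labels. It has *radius* $h$ if $W(x)$ depends only on the points within distance $h$ of $x$. Its *raw weights* are $T_iW(X_i)/n_0$ on the main sample and zero elsewhere. Put
$$
\widetilde F_W(y)=\frac1{n_0}\sum_{i\ \mathrm{main}}T_iW(X_i)I_{(Y_i\le y)} .
$$

**Lemma 2.** *If $W$ has radius $h$, then*
$$
\Big\|\sup_y\Big|\widetilde F_W(y)-\int E[W(x)]\,p(x)g(x)F_1(y|x)\,dx\Big|\,\Big\|_2\le C(n^{-1/2}+h^{l/2})\Big(\int EW^2\Big)^{1/2}.
$$

*Proof.* Let $A_j$ be independent random nondecreasing right-continuous functions vanishing at $-\infty$. We first show that
$$
\Big\|\sup_y\Big|\sum_j(A_j(y)-EA_j(y))\Big|\,\Big\|_2\le4\Big(\sum_jEA_j(\infty)^2\Big)^{1/2}. \tag{12}
$$
Symmetrization with random signs costs a factor 2. Given the $A_j$, write each as a mixture of steps $A_j(\infty)I_{(y_j\le y)}$. By Jensen's inequality it suffices to treat such steps. Order the $y_j$ and apply Doob's inequality, which costs another factor 2. This proves (12).

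By splitting $W$ into its positive and negative parts, we may assume $W\ge0$. Given $W$, apply (12) to the summands of $\widetilde F_W$. This gives the term $n^{-1/2}$, with centring $\int WpgF_1(y|x)\,dx$.

Next cut the cube along a grid of side $2h$, and sort the cells into $2^l$ classes by the parities of their indices. Within a class, the integrals of $WpgF_1(y|x)$ over the cells are independent. The square of each integral is at most $Ch^l\int_{\rm cell}W^2$. Applying (12) to each class gives the term $h^{l/2}$. ∎

**Lemma 3.** *Let raw weights, supported on the treated units, have negative mass $\widetilde\nu$ and give the estimator $\widetilde F$. If some unit is treated, they can be modified without using the outcomes so that (1) holds and*
$$
\sup_y|\widehat F_{1,n}-F_1|\le2\sup_y|\widetilde F-F_1|+2(\widetilde\nu-\nu)^+ .
$$

*Proof.* Rescale the negative part to mass $\nu'=\min(\widetilde\nu,\nu)$ and the positive part to mass $1+\nu'$. If the positive part is zero, add that mass to one treated unit. The weights move by at most $2(\widetilde\nu-\nu)^++|\widetilde F(\infty)-1|$ in $\ell_1$. ∎

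Let $Q_h(x)$ be the cube of side $h$ contained in $[0,1]^l$ whose centre is closest to $x$. It contains $x$ and increases with $h$.

**Proof of Proposition 1.** We estimate $1/p$ by a geometric series of independent factors, a familiar device in unbiased estimation (see Jacob and Thiery, 2015). The factors are local polynomial fits on a bounded number of neighbours, in the spirit of Holzmann and Meister (2024).

Use one block, and give each point the label $k\ge1$ with probability $1/(k(k+1))$. For $k\le n^{1/4}$ put $h_k=(k(k+1)/n')^{1/l}$. The points with label $k$ in $Q_{h_k}(x)$, rescaled to the unit cube, form a Poisson process with intensity between $1/L$ and $L$.

Fix a unisolvent set in the open unit cube for polynomials of degree less than $s$. Surround its nodes by disjoint balls, so small that the Lagrange polynomials stay bounded when each node moves in its ball.

Let $I_k(x)$ indicate that each ball contains exactly one of the rescaled points. On this event, let $Z_k(x)$ be the value at $x$ of the polynomial interpolating their treatment indicators. Otherwise put $Z_k(x)=0$. Then
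$$
EI_k\ge c,\qquad|Z_k|\le C,\qquad EZ_k=(p+O(h_k^s))\,EI_k ,
$$
and different labels give independent variables.

For a small constant $a>0$ we have $1-aZ_k\ge0$ and $E(1-aZ_k)^2\le1-c$. Define
$$
W=a\sum_{k\le n^{1/4}}I_k\prod_{j<k}(1-aZ_j)\ \ge0 .
$$
By telescoping,
$$
p\,EW=\sum_k\big(aEZ_k+O(h_k^s)\big)\prod_{j<k}(1-aEZ_j)=1+O(n^{-s/l}).
$$
The $k$th term of $W$ has radius $h_k$ and second moment $O(e^{-ck})$. Apply Lemma 2 term by term. The stochastic error is at most $C\sum_k(n^{-1/2}+h_k^{l/2})e^{-ck}\le Cn^{-1/2}$. Lemma 3 with $\widetilde\nu=0$ completes the proof. ∎

From now on $s<l/2$ and D1 or D2 holds, so that $\gamma\ge s$. We need kernels of high order with little negative mass.

**Lemma 4.** *Let $0<h\le H\le1$. Put $\psi(x)=(h/H)^2$ if $x$ is at distance at least $h/2$ from the boundary of the cube, and $\psi(x)=h/H$ otherwise. There is a kernel $K(x,z)$, vanishing for $|x-z|>H$, such that*
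$$
|K|\le Ch^{-l},\qquad\int|K|\,dz\le C,\qquad\eta(x):=\int K^-dz\le C\psi(x).
$$
*Moreover, for $f$ in a fixed Hölder ball of order $t\le\gamma$,*
$$
\Big|\int K(x,z)f(z)\,dz-f(x)\Big|\le C(h^t+\psi(x)H^t).
$$

*Proof.* On polynomials $P$ of degree at most $\lceil\gamma\rceil$, consider the functional
$$
P\mapsto P(x)-h^{-l}\int_{Q_h(x)}P .
$$
It is bounded by $C\psi(x)\sup_{Q_H(x)}|P|$, because the linear Taylor term cancels when $x$ is the centre of $Q_h(x)$. By equivalence of norms, it is represented on $Q_H(x)$ by a polynomial kernel bounded by $C\psi(x)H^{-l}$.

Let $K(x,\cdot)$ be this kernel plus $h^{-l}I_{Q_h(x)}$. Then $K$ reproduces polynomials and satisfies the first three bounds. The last bound follows by subtracting from $f$ its Taylor polynomial at $x$. ∎

On the pilot sample, use Lemma 4 with $h=H$ to form kernel estimators of $g$ and $gp$. The bandwidths are $n^{-1/(2\gamma+l)}$ and $n^{-1/(2s+l)}$ respectively. Truncate the first estimator to $[1/L,L]$ to obtain $\widehat g$. Divide the second by $\widehat g$ and truncate to $[\delta,1-\delta]$ to obtain $\widehat p$.

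Put $\widehat q=1-\widehat p$ and $\Delta=|\widehat p-p|+|\widehat g-g|$. Rosenthal's inequality gives
$$
\sup_x\|\Delta(x)\|_8\le Cn^{-e_1/2},\qquad\text{and under D1}\quad\sup_x\|\widehat g(x)-g(x)\|_8\le Cn^{-e_1}. \tag{13}
$$
The second bound holds because the condition on $\gamma$ in D1 is equivalent to $\gamma/(2\gamma+l)\ge e_1$.

Write $E'$ for expectation given the pilot sample. For a kernel $K$ from Lemma 4, put
$$
\Gamma(x)=\int|K(x,z)|\,|\widehat g(z)-g(z)|\,dz\quad\text{under D1},\qquad \Gamma=0\quad\text{under D2}.
$$
In both cases $\sup_x\|\Gamma(x)\|_8\le Cn^{-e_1}$. Finally, let $\chi=1$ under D1 and $\chi=0$ under D2.

**Lemma 5.** *Let $m<\infty$, let $k\ge1$ be fixed, and let $h\le H\le n^{-1/l}$. Put $b=h^s+\psi H^s+\Gamma$. Given the pilot sample, there are fields $D$ and $D^*\ge0$ of radius $H$ such that, at every $x$,*

* *(a) $\big|(1+E'D)/\widehat p-1/p\big|\le C(b+\Delta^2)$;*
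* *(b) $E'D^2+E'(D^*)^2\le C(nh^l)^{-k}$;*
* *(c) $1+D\ge\chi(1-t)-D^*$ and $E'D^*\le\nu t+C\nu(b+\Delta)$.*

*Here $t=(m/k)(1+C_1\eta)$, and $C_1$ does not depend on $h$ or $H$. If $\nu=0$, then $D^*=0$.*

*Proof.* Write $K_i=K(x,X_i)$. Sums run over one block, and all copies below come from different blocks.

*Case D1.* Define the nonnegative fields
$$
U=\frac{1}{n'(\widehat p+\eta)}\sum_i\frac{K_i^+T_i+K_i^-(1-T_i)}{\widehat g(X_i)},\qquad
V=\frac{1}{n'(\widehat q+\eta)}\sum_i\frac{K_i^+(1-T_i)+K_i^-T_i}{\widehat g(X_i)} .
$$
Since $\int(K^+p+K^-q)=\int Kp+\eta$, and similarly with $p$ and $q$ exchanged,
$$
E'U=1+\frac{p-\widehat p}{\widehat p+\eta}+O(b),\qquad E'V=1-\frac{p-\widehat p}{\widehat q+\eta}+O(b).
$$
Both second moments are at most $C(nh^l)^{-1}$.

Let $\Pi_U$ and $\Pi_V$ be products of $k$ copies of $U$ and of $V$. Put
$$
D=t_0\{(1+\nu)(\Pi_V-1)-\nu(\Pi_U-1)\},\qquad
\frac1{t_0}=k\Big\{\frac{(1+\nu)\widehat p}{\widehat q+\eta}+\frac{\nu\widehat p}{\widehat p+\eta}\Big\}.
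$$
As $\delta\le\widehat p\le1-\delta$,
$$
\frac1{t_0}\ge\frac{k}{1+\eta/\delta}\Big\{\frac{(1+\nu)\delta}{1-\delta}+\nu\Big\}=\frac{k}{m(1+\eta/\delta)} .
$$
Thus $t_0\le t$ when $C_1\ge1/\delta$.

Expanding the $k$th powers of the means gives $E'D=(\widehat p-p)/\widehat p+O(b+\Delta^2)$, which implies (a). Moreover,
$$
1+D=1-t_0+t_0(1+\nu)\Pi_V-t_0\nu\Pi_U .
$$
So (c) holds with $D^*=\nu t\Pi_U$. Property (b) follows from independence of the copies.

*Case D2.* Here $\nu>0$, because $m<\infty$. Define
$$
U=\frac{\sum_iK_iT_i}{n'\,\widehat g\widehat p},\qquad V=\frac{\sum_iK_i(1-T_i)}{n'\,\widehat g\widehat q},\qquad
D=\widehat q\,(V-1)-\frac{\widehat q}{k}(\Pi_U-1),
$$
where the pilot estimators are evaluated at $x$ and $\Pi_U$ is a product of $k$ copies of $U$.

The functions $gp$ and $gq$ lie in a fixed Hölder ball of order $s$. Therefore
$$
\frac{1+E'D}{\widehat p}=\frac1{\widehat p}+\frac{\widehat q}{\widehat p}\Big(\frac{gq}{\widehat g\widehat q}-\frac{gp}{\widehat g\widehat p}\Big)+O(b+\Delta^2).
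$$
The main term is the linearization of $1/p=1+gq/(gp)$ at $(\widehat g\widehat p,\widehat g\widehat q)$. This proves (a).

Let $\bar U$ be $U$ with $|K|$ in place of $K$, and let $\bar V$ be $V$ with $K^-$ in place of $K$. Put $D^*=\widehat q\,\bar V+(\widehat q/k)\Pi_{\bar U}$, using the same blocks as in $D$. Then
$$
1+D=\widehat p+\frac{\widehat q}{k}+\widehat q\,V-\frac{\widehat q}{k}\Pi_U\ \ge-D^* .
$$
We have $E'\bar V\le C\eta$ and $E'\bar U\le1+C(\eta+b+\Delta)$, while $\widehat q/k\le(1-\delta)/k=\nu m/k$. This proves (c) for $C_1$ large enough. Property (b) follows as before. ∎

### A.4 Completion of the proofs

**Proof of Theorem 1, upper bound.** The case $m=\infty$ is Proposition 1. Let $m<\infty$ and $\epsilon=n^{-\kappa(m)}$, so that $\epsilon\ge n^{-e_1}$.

We construct $D$, $D^*$, $b$ and $t$ satisfying (a) and (c) of Lemma 5, with radius $H\le n^{-1/l}$, and a number $\theta\ge n^{-e_1/3}$ with $H^s=o(\theta)$, such that
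$$
t\le1-c\theta,\qquad\Big\|\int b\Big\|_2\le C\epsilon,\qquad\int\big(E'D^2+E'(D^*)^2\big)\le Cn\epsilon^2. \tag{14}
$$

*Non-integer $m$.* Apply Lemma 5 with $k=\lceil m\rceil$, $H=H_k$ and $h=c_0H$, and put $\theta=1$. We have $m/k<1$ and $\eta\le Cc_0$, so $t\le1-c$ for small $c_0$. The other two bounds in (14) follow from $H^s=\epsilon$, (3) and (13).

*Integer $m$.* Take $H,\theta,h$ from Lemma 1 and apply Lemma 5 twice.

* The first application uses $(k,h,H)=(m,h,H)$. Denote its quantities by a subscript 1. It has $t_1=1+C_1\eta_1$.
* The second uses $(m+1,c_0H,H)$. Denote its quantities by a subscript 2. For small $c_0$, it has $t_2\le1-c_2$ with a constant $c_2>0$.

We have $\psi_1\le\theta$ outside a boundary strip of volume at most $lh$, and $\psi_1\le\sqrt\theta$ on that strip. By Lemma 1, $h\le H\sqrt\theta\le\theta$. Hence $\int\psi_1^2\le C\theta^2$.

Put $\pi(x)=\theta+C_1\eta_1(x)/c_2$. Then $0\le\pi\le1$ for large $n$, and $\int\pi^2\le C\theta^2$. Define $D=(1-\pi)D_1+\pi D_2$, and define $D^*$, $b$ and $t$ by the same convex combination. Properties (a) and (c) are preserved, and
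$$
t\le1+C_1\eta_1-c_2\pi=1-c_2\theta .
$$
Since $h^s\le\theta H^s=\epsilon$,
$$
\Big\|\int b\Big\|_2\le C\Big(h^s+H^s\int(\psi_1+\pi)+n^{-e_1}\Big)\le C\epsilon .
$$
By (b), Lemma 1 and (3), the last integral in (14) is at most
$$
C(nh^l)^{-m}+C\theta^2(nH^l)^{-m-1}\le Cn\epsilon^2 .
$$
This proves (14). The conditions on $\theta$ follow from $\theta\ge H^{s/3}=n^{-e_{m+1}/3}$.

*The risk of the raw weights.* In both cases put $W=(1+D)/\widehat p$. Apply Lemma 2 given the pilot sample. As $H^l\le1/n$, (14) bounds the stochastic error by $C\epsilon$.

By (a), the conditional bias is at most $C\int(b+\Delta^2)$, uniformly in $y$. By (13) and (14), its $L^2$ norm is at most $C\epsilon$. Thus
$$
\Big\|\sup_y|\widetilde F_W-F_1|\Big\|_2\le C\epsilon. \tag{15}
$$

*The negative mass.* Since $t\le1$, property (c) gives $W\ge-D^*/\widehat p$. If $\nu=0$, the raw weights are therefore nonnegative.

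If $\nu>0$, their negative mass $\widetilde\nu$ is at most $\widetilde F_{D^*/\widehat p}(\infty)$. By Lemma 2 and (14), this variable is within $C\epsilon$ in $L^2$ of its conditional mean. By (c), that mean satisfies
$$
\int\frac{pg}{\widehat p}\,E'D^*\le\nu(1-c\theta)+CH^s+C\mathcal E .
$$
Here $\mathcal E$ is the integral of $\Delta$ plus those of the one or two functions $\Gamma$ involved, so $\|\mathcal E\|_8\le Cn^{-e_1/2}$.

Since $H^s=o(\theta)$, the mean exceeds $\nu$ by at most $(C\mathcal E-c\theta)^+$. Finally,
$$
E\{(C\mathcal E-c\theta)^+\}^2\le C\theta^{-6}E\mathcal E^8\le Cn^{2e_1-4e_1}\le C\epsilon^2 .
$$
Hence $\|(\widetilde\nu-\nu)^+\|_2\le C\epsilon$. Lemma 3 and (15) complete the proof. ∎

**Proof of Proposition 3.** We may disregard the exponentially unlikely event that one group is empty. Integration by parts gives
$$
|\widehat\theta_{01}-\theta_{01}|\le(1+2\nu)\sup_y|\widehat F_{0,n}-F_0|+\sup_y|\widehat F_{1,n}-F_1| .
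$$
For outcomes in $[0,3]$, it also gives $|\widehat\tau-\tau|\le3\sum_j\sup_y|\widehat F_{j,n}-F_j|$. The upper bounds now follow from Theorem 1.

Under (4), $\theta_{01}=1-F_1(1)$, and $\widehat\theta_{01}=1-\widehat F_{1,n}(1)$ almost surely. Moreover, given the variables $(X_i,T_i,I_{(Y_i\le1)})$, the mean of $\widehat\tau-\tau$ is $-2(\widehat F_{1,n}(1)-F_1(1))$. The lower bound in Theorem 1 used only laws of the form (4), so it applies to both estimators. ∎

## References

Arbour, D., Parikh, H., Niknam, B., Stuart, E., Rudolph, K. and Feller, A. (2025). Regularizing extrapolation in causal inference. Preprint.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110.

Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96.

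Conti, P. L. and De Giovanni, L. (2019). Estimation of distributional effects of treatment and control under selection on observables: consistency, weak convergence, and applications. arXiv:1904.12159.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* 43.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

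Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* 2.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
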